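\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cov}{cov}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title[Invariant pairs and ridge functions]{A Classification of Invariant Pairs
of Random Vectors with All Moments, and a Characterization of Ridge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62E10. Secondary: 60E10, 60E07.}
\keywords{Cumulants, characterization of normal distribution, noncentral
chi-square distribution, ridge function}

\begin{document}
\begin{abstract}
Ejsmont \cite{Ejs} considered independent vectors $(X_1,\dots,X_m,Y)$ and
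$(X_{m+1},\dots,X_n,Z)$, with all moments and nondegenerate $X_i$, for which the
law of $\sum a_iX_i+Y+Z$ depends only on $\sum a_i^2$. He proved that the $X_i$
are independent normal variables, uncorrelated with $Y$ and $Z$. We ask what $Y$
and $Z$ can be. Up to independent noise they are determined by a single function.
We find all the functions that occur when $Y$ and $Z$ have all moments, and all
those that occur when they have an exponential moment. The latter are the
logarithms of zero-free ridge functions. The proof rests on a characterization of
ridge functions: a function $f$ holomorphic in a strip, with $f(0)=1$, is a ridge
function if and only if, in each narrower strip, one fixed factor turns all of
$1,f,f^2,\dots$ into moment generating functions.
\end{abstract}
\maketitle

\section{Introduction}
\begin{quote}
\textit{It has been written that the shortest and best way between two truths of
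the real domain often passes through the imaginary one.
J. Hadamard \cite{Hadamard}}.
\end{quote}

Our starting point is a series of characterizations of the normal law that grew
out of the noncentral chi-square distribution. Kagan and Shalaevski \cite{KS}
proved that i.i.d.\ variables $X_1,\dots,X_n$, $n\ge2$, are normal if the law of
$\sum(X_i+a_i)^2$ depends only on $|a|^2=\sum a_i^2$. Cook \cite{Cook} needed only
two independent blocks $X=(X_1,\dots,X_m)$ and $X'=(X_{m+1},\dots,X_n)$, where
$1\le m<n$. Ejsmont \cite[Theorem 3.2]{Ejs} replaced the quadratic terms $|X|^2$
and $|X'|^2$ by arbitrary random variables. He assumed that $(X,Y)$ and $(X',Z)$
are independent with all moments, that the $X_i$ are nondegenerate, and that the
law of
$$W_a=\sum_{i=1}^na_iX_i+Y+Z,\qquad a\in\R^n,$$
depends only on $|a|$. He concluded that the $X_i$ are independent with a common
centred normal law. Ejsmont, Milo\v{s}evi\'c and Obradovi\'c
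\cite[Theorem 2.1]{EMO} reached the same conclusion without assuming any moments.

After rescaling we may therefore take the $X_i$ to be i.i.d.\ $N(0,1)$. With this
normalization, we call independent vectors $(X,Y)$, $(X',Z)$ an \emph{invariant
pair} if the law of $W_a$ depends only on $|a|$. About $Y$ and $Z$, the theorems
just quoted say only that they are uncorrelated with the $X_i$. \emph{Which
invariant pairs exist?}

The obvious examples are $Y=\lambda|X|^2$, $Z=\lambda|X'|^2$, possibly with
independent noise added. More generally, one can run two independent copies of a
L\'evy process for the times $|X|^2$ and $|X'|^2$. Every invariant pair looks
formally like this example. There is a function $\eta$, which we call the
\emph{exponent} of the pair, such that
$$E\big(e^{itY}\mid X\big)=\alpha_1(t)e^{\eta(t)|X|^2},\qquad
Ee^{itW_a}=Ee^{itW_0}\exp\Big(-\frac{|a|^2t^2}{2(1-2\eta(t))}\Big)$$
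wherever $Ee^{itW_0}\neq0$, and $\eta$ determines the pair up to independent
noise (Proposition \ref{prop:exponent}). One might expect $\eta$ to be given by
the L\'evy--Khintchine formula. The true class is much larger, and we determine it
under two moment conditions.
\begin{itemize}
\item If $Y$ and $Z$ have an exponential moment, the possible exponents are the
functions $\eta(t)=K(it)$ for which $e^K$ is a ridge function in some strip
(Theorem \ref{th:exp}). An example is $-t^2-t^4$.
\item If $Y$ and $Z$ have all moments, as in \cite{Ejs}, the possible exponents
are the smooth Hermitian functions with $\eta(0)=0$ and $\re\eta\le0$ that satisfy
an explicit local condition at the zeros of $\re\eta$ (Theorem \ref{th:all}). An
example is $-t^2+it^5$, which never occurs with an exponential moment.
\end{itemize}
Consequently, for pairs with all moments, the mixed cumulants that are not forced
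to vanish obey just one inequality. Equality gives the cumulants of
$Y=\lambda|X|^2$, while strict inequality leaves all higher ones arbitrary
(Corollary \ref{cor:cum}). If $Y$ has all exponential moments, then it is
independent of $X$ (Corollary \ref{cor:tail}).

The main task is to find one characteristic function $\alpha$ such that
$\alpha e^{u\eta}$ is a characteristic function for \emph{all} $u\ge0$. For a
single $u$ this is a question about convolution quotients, which were studied by
Ruzsa and Sz\'ekely \cite{RS}; quotients of infinitely divisible laws are treated
in \cite{LPS}. The closest results we know for all large powers concern
polynomials. De Angelis \cite{DeA}, Bergweiler and Eremenko \cite{BE}, and
Michelen and Sahasrabudhe \cite{MS} showed that high powers of a real polynomial
$p$ have nonnegative coefficients if $|p(z)|<p(|z|)$ off $[0,\infty)$ and suitable
boundary conditions on the coefficients hold. We borrow the saddle point method
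from that work. Our Proposition \ref{prop:ridge}, however, applies to every ridge
function. The lines of integration are then not compact, and the ridge inequality
may be an equality, or arbitrarily close to one, away from the real axis. The new
ingredient that handles this is Lemma \ref{lem:key}.

Section 2 collects the facts on cumulants and ridge functions that we need.
Section 3 contains the main results and their proofs, followed by two open
problems.

\section{Cumulants and ridge functions}

We write $\varphi_V$ for the characteristic function of $V$. The letters $c,C$
denote positive constants that may change from line to line. The following facts
are standard; see \cite{Lukacs}.
\begin{itemize}
\item A random variable has all moments if and only if its characteristic
function is smooth near $0$. For variables with all moments, the joint cumulant
is
$$r_k(V_1,\dots,V_k)=i^{-k}\frac{\partial^k}{\partial t_1\cdots\partial t_k}
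\Big|_{t=0}\log Ee^{i\sum t_jV_j}.$$
\item If $\tau\neq0$ and $\re\tau\ge0$, then $e^{-\tau t^2/2}$ is the Fourier
transform of $g_\tau(y)=(2\pi\tau)^{-1/2}e^{-y^2/(2\tau)}$, in the sense of
distributions when $\re\tau=0$. For a standard normal $X\in\R^m$ and
$\re\eta<1/2$, this gives
\begin{equation}\label{eq:gauss}
Ee^{i\<s,X\>+\eta|X|^2}=(1-2\eta)^{-m/2}\exp\Big(-\frac{|s|^2}{2(1-2\eta)}\Big).
\end{equation}
\item Let $\Sigma_R=\{z\in\C:|\re z|<R\}$, where $0<R\le\infty$. If
$Ee^{xV}<\infty$ for $|x|<R$, then $Ee^{zV}$ is holomorphic in $\Sigma_R$. We call
such a function a \emph{moment generating function} (m.g.f.) on $\Sigma_R$.
\end{itemize}
A \emph{ridge function} in $\Sigma_R$ is a holomorphic function $f$, real on
$(-R,R)$, such that $f(0)=1$ and
$$|f(x+it)|\le f(x),\qquad |x|<R,\ t\in\R.$$
Every m.g.f.\ is a ridge function, but the converse is false. Ridge functions are
a basic tool in the decomposition theory of probability laws \cite{LO}. The next
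lemma is classical, and we include its short proof.

\begin{lem}\label{lem:convex}
A ridge function $f$ in $\Sigma_R$ is positive on $(-R,R)$. On this interval
$K=\log f$ is either linear or satisfies $K''>0$ everywhere.
\end{lem}
\begin{proof}
If $f(x)=0$, then $f$ vanishes on a vertical line, which is impossible. Suppose
that $K$ is not linear, and expand it at a real point:
$K(x+z)=K(x)+K'(x)z+bz^j+O(z^{j+1})$ with $j\ge2$ and $b\neq0$. The ridge
inequality for $z=\varepsilon e^{i\theta}$, $\varepsilon\to0$, gives
$b\cos j\theta\le b\cos^j\theta$. Taking $\theta=\pi/j$ we get $b>0$. Taking
$\theta=2\pi/j$ we then get $j=2$.
\end{proof}

We also need a version of the local Edgeworth expansion (compare
\cite[Chapter VII]{Petrov}) that does not assume positive definiteness.

\begin{lem}\label{lem:edge}
Let $\zeta:[-\delta,\delta]\to\C$ be smooth, let
$\chi\in C_c^\infty(-\delta,\delta)$, and put
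$$q_u(y)=\frac1{2\pi}\int\chi(t)e^{u\zeta(t)-ity}\,dt.$$
For every integer $N\ge1$ there is $C_N$ such that the following hold for all
$y\in\R$.
\begin{enumerate}
\item[(i)] If $\re\zeta\le-c$, then $|q_u(y)|\le C_N(1+\sqrt u+|y|)^{-N}$ for
$u\ge0$.
\item[(ii)] If $\zeta(0)=\zeta'(0)=0$, $\re\zeta(t)\le-ct^2$ and
$\tau=-\zeta''(0)$, then for $u\ge1$
$$|q_u(y)-\chi(0)g_{\tau u}(y)|\le\tfrac12|g_{\tau u}(y)|+C_N(\sqrt u+|y|)^{-N}.$$
\end{enumerate}
\end{lem}
\begin{proof}
In case (i), integration by parts gives
$(1+|y|)^N|q_u(y)|\le C(1+u)^Ne^{-cu}$, which suffices.

In case (ii), put $h=u^{-1/2}$ and $x=hy$, so that $\sqrt u+|y|=(1+|x|)/h$. The
function $\theta(t)=\zeta(t)/t^2$ is smooth, and $\re\theta\le-c$. We have
$q_u(y)=hG(h,x)$, where
$$G(h,x)=\frac1{2\pi}\int F(h,s)e^{-isx}\,ds,\qquad
F(h,s)=\chi(hs)e^{s^2\theta(hs)}.$$
Each partial derivative of $F$ is bounded by a polynomial in $|s|$ times
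$e^{-cs^2}$, uniformly in $h\in[0,1]$. Hence each $\partial_h^jG$ decreases faster
than any power of $|x|$, uniformly in $h$. Moreover, $\partial_h^jF(0,s)$ is
$e^{-\tau s^2/2}$ times a polynomial of degree at most $3j$. Taylor's formula in
$h$ therefore gives polynomials $P_j$, with $\deg P_j\le3j$, such that
$$G(h,x)=g_\tau(x)\Big(\chi(0)+\sum_{j=1}^{N-1}h^jP_j(x)\Big)
+O\big(h^N(1+|x|)^{-N}\big).$$
There is $\varepsilon>0$ such that the sum over $j$ has modulus at most $1/2$
whenever $h(1+|x|)^3\le\varepsilon$. In the opposite case
$(1+|x|)/h\le(1+|x|)^4/\varepsilon$, so the product of this sum and $g_\tau(x)$ is
$O((1+|x|)^{-4N})=O((\sqrt u+|y|)^{-N})$. Since $hg_\tau(x)=g_{\tau u}(y)$ and
$h\le1$, the claim follows.
\end{proof}

\section{The classification theorems}

By an \emph{exponent} we mean a continuous function $\eta:\Omega\to\C$, defined on
an open symmetric set $\Omega\subset\R$ containing $0$, such that
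$$\eta(0)=0,\qquad\eta(-t)=\overline{\eta(t)},\qquad\re\eta\le0.$$
The domain is part of the data. A characteristic function $\alpha$
\emph{regularizes} $\eta$ if $\{\alpha\neq0\}=\Omega$ and $\alpha e^{u\eta}$,
extended by zero outside $\Omega$, is a characteristic function for every $u\ge0$.
We begin by reducing our question to the existence of $\alpha$. No moments are
assumed in this step.

\begin{prop}\label{prop:exponent}
\begin{enumerate}
\item[(i)] For every invariant pair there is a unique exponent $\eta$ on
$\Omega=\{\varphi_{Y+Z}\neq0\}$ such that, for $t\in\Omega$ and
$\kappa(t)=1/(1-2\eta(t))$,
\begin{equation}\label{eq:joint}
Ee^{i\<s,X\>+itY}=\varphi_Y(t)e^{-\kappa(t)|s|^2/2},\qquad
Ee^{i\<s',X'\>+itZ}=\varphi_Z(t)e^{-\kappa(t)|s'|^2/2}.
\end{equation}
It is regularized by $\alpha=\varphi_{Y+Z}(1-2\eta)^{n/2}$. If $Y$ and $Z$ have
all moments, then $\eta$ and $\alpha$ are smooth on $\Omega$.
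\item[(ii)] Every exponent regularized by some $\alpha$ belongs to an invariant
pair. If $\eta$ and $\alpha$ are smooth near $0$, the pair can be chosen with all
moments.
\item[(iii)] Fix $m$, $n$ and $\Omega$. Two invariant pairs have the same exponent
if and only if they can be made equal in law by adding to their $Y$'s and $Z$'s
independent variables whose characteristic functions do not vanish on $\Omega$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) As in \cite{KS,Ejs,EMO}, we use Cauchy's equation. Fix $t$, and denote the
left sides in \eqref{eq:joint} by $F(s)$ and $G(s')$. If $t\neq0$, then
$F(s)G(s')=Ee^{itW_a}$ with $a=(s,s')/t$. Hence $F(s)G(s')=H(|s|^2+|s'|^2)$ for a
continuous function $H$. For $t=0$ this holds by normality. It follows that
$$H(u)H(v)=H(0)H(u+v),\qquad H(0)=\varphi_{Y+Z}(t).$$
If $t\notin\Omega$, then $H\equiv0$. If $t\in\Omega$, then
$H(u)=H(0)e^{-\kappa(t)u/2}$ for a unique $\kappa(t)\in\C$, and \eqref{eq:joint}
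follows. Differentiating twice in $s_1$, we get
$\kappa(t)=E(X_1^2e^{itY})/\varphi_Y(t)$. Thus $\kappa$ is continuous and
Hermitian, $\kappa(0)=1$, and $\kappa$ is smooth if $Y$ has all moments.

Since $X$ has a density, the Riemann--Lebesgue lemma gives $\re\kappa>0$. Put
$\eta=(1-1/\kappa)/2$. By \eqref{eq:gauss} and uniqueness of Fourier transforms,
for $t\in\Omega$ we have almost surely
\begin{equation}\label{eq:cond}
E\big(e^{itY}\mid X\big)=\alpha_1(t)e^{\eta(t)|X|^2},\qquad
\alpha_1=\varphi_Y(1-2\eta)^{m/2}.
\end{equation}
The left side is bounded, so $\re\eta\le0$. In the same way,
$E(e^{it(Y+Z)}\mid X,X')$ equals $\alpha(t)e^{\eta(t)(|X|^2+|X'|^2)}$ for
$t\in\Omega$ and vanishes for $t\notin\Omega$. Take regular conditional laws, and
countable dense subsets of $\Omega$ and of its complement. By continuity, these
identities then hold almost surely for all $t$ at once. So $\alpha e^{u\eta}$ is a
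characteristic function for almost every $u\ge0$. By L\'evy's continuity theorem,
it is one for every $u\ge0$.

(ii) Let $\mu_u$ be the law with characteristic function $\alpha e^{u\eta}$; it is
weakly continuous in $u$. Take independent vectors $(X,Y)$ and $(X',Z)$, with
$X,X'$ standard normal, in which $Y$ and $Z$ have the conditional laws
$\mu_{|X|^2}$ and $\mu_{|X'|^2}$. By \eqref{eq:gauss}, equation \eqref{eq:joint}
holds on $\Omega$ with $\varphi_Y=\alpha\kappa^{m/2}$ and
$\varphi_Z=\alpha\kappa^{(n-m)/2}$. Its left sides vanish for $t\notin\Omega$.
Both assertions follow.

(iii) Adding such variables changes neither $\Omega$ nor $\kappa$. Conversely,
suppose that a second pair, with $\tilde Y,\tilde Z$ in place of $Y,Z$, has the
same exponent. Add to $Y$ a variable with characteristic function
$\varphi_{Y+Z}\varphi_{\tilde Y}$, and add to $\tilde Y$ one with characteristic
function $\varphi_{Y+Z}\varphi_Y$. The resulting joint characteristic functions
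agree for $t\in\Omega$ by \eqref{eq:joint}, and both vanish for $t\notin\Omega$.
Treat $Z$ and $\tilde Z$ likewise.
\end{proof}

We next construct regularizing factors for ridge functions. In a saddle point
integral for $f^u$, the neighbourhood of the real axis contributes a term of order
$u^{-1/2}$. Other points where $|f(x+it)|$ is close to $f(x)$ may contribute much
more. The following lemma shows that the weight $(ff''-f'^2)^4$ suppresses all of
them.

\begin{lem}\label{lem:key}
Let $f$ be a ridge function in $\Sigma_R$, let $\Delta=ff''-f'^2$, and let
$0<\rho<R$. There is $C$ such that, for all $|x|\le\rho$ and $u\ge1$,
$$\int_\R|\Delta(x+it)|^4\,\Big|\frac{f(x+it)}{f(x)}\Big|^ue^{-t^2}\,dt
\le\frac C{\sqrt u}.$$
\end{lem}
\begin{proof}
All constants below depend only on $f$ and $\rho$. By the ridge inequality and
Cauchy's estimates, $f$ and each of its derivatives are bounded in every narrower
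closed strip. For $z=x+it$ with $|x|\le\rho$, put
$$D(x,t)=\frac12\Big(1-\frac{|f(z)|^2}{f(x)^2}\Big)\in[0,\tfrac12].$$
Then $|f(z)/f(x)|\le e^{-D}$, and $D_{tt}$ and $D_{ttt}$ are bounded. Since
$0\le D+hD_t+Ch^2$ for every real $h$, we have the familiar inequality
\begin{equation}\label{eq:glaeser}
D_t^2\le CD.
\end{equation}
We claim that
\begin{equation}\label{eq:hess}
|\Delta(z)|^2\le C(D_{tt})_++C\sqrt D.
\end{equation}

This is clear where $D\ge1/4$, so let $D<1/4$ at $z$. Then
$|f(z)|\ge f(x)/\sqrt2$. Hence $|f|\ge c$ on a closed disc about $z$ whose radius
$d<R-\rho$ does not depend on $z$. On this disc the function
$$\Lambda(x,t)=\log f(x)-\log|f(x+it)|$$
is nonnegative, and its derivatives of order at most four are bounded by $C$. At
$z$ we have $\Lambda=-\frac12\log(1-2D)\le2D$. So for every unit vector $\nu$ in
the plane and $0<h\le d$,
$$0\le\Lambda(z+h\nu)+\Lambda(z-h\nu)\le4D+h^2\Lambda_{\nu\nu}(z)+Ch^4.$$
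Take $h=dD^{1/4}$, or let $h\to0$ if $D=0$. This gives
$\Lambda_{\nu\nu}(z)\ge-C\sqrt D$. Both eigenvalues of the Hessian of $\Lambda$ at
$z$ thus lie in $[-C\sqrt D,C]$, so its determinant is at least $-C\sqrt D$.

Put $K(x)=\log f(x)$ and $\omega=\Delta(z)/f(z)^2=(\log f)''(z)$. The Hessian is
$$\begin{pmatrix}K''(x)-\re\omega&\im\omega\\ \im\omega&\re\omega\end{pmatrix},$$
and its determinant equals $K''(x)\Lambda_{tt}-|\omega|^2$. Therefore
$|\omega|^2\le K''(x)\Lambda_{tt}+C\sqrt D$. By \eqref{eq:glaeser},
$$\Lambda_{tt}=\frac{D_{tt}}{1-2D}+\frac{2D_t^2}{(1-2D)^2}\le2(D_{tt})_++CD.$$
As $0\le K''(x)\le C$ and $f$ is bounded, \eqref{eq:hess} follows.

Squaring \eqref{eq:hess} and using $De^{-uD}\le1/u$, we get
$$|\Delta|^4e^{-uD}\le C(D_{tt})_+^2e^{-uD}+C/u.$$
Fix $x$ and an open interval $I$ of length one, and let $J$ be a component of
$\{t\in I:D_{tt}>0\}$. Either $J=I$ or $D_{tt}$ vanishes at an endpoint of $J$. In
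both cases $D_{tt}\le C|J|$ on $J$. Since $D_t$ is increasing on $J$, inequality
\eqref{eq:glaeser} and the substitution $v=D_t$ give
$$\int_JD_{tt}^2e^{-uD}\,dt\le C|J|\int_JD_{tt}e^{-cuD_t^2}\,dt
\le C|J|\int_\R e^{-cuv^2}\,dv\le\frac{C|J|}{\sqrt u}.$$
Summing over $J$ yields $\int_I|\Delta|^4e^{-uD}\,dt\le C/\sqrt u$, uniformly in
$I$. It remains to sum over the intervals $I=(j,j+1)$ with the weights
$\sup_Ie^{-t^2}$.
\end{proof}

\begin{prop}\label{prop:ridge}
Let $f$ be holomorphic in $\Sigma_R$, with $f(0)=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is a ridge function in $\Sigma_R$.
\item[(ii)] For every $r\in(0,R)$ there is a function $A$ such that $Af^u$ is an
m.g.f.\ on $\Sigma_r$ for all $u=0,1,2,\dots$.
\end{enumerate}
If $f$ is a ridge function without zeros, then $A$ can be chosen so that
{\rm(ii)} holds for all real $u\ge0$.
\end{prop}
\begin{proof}
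Assume (ii). On $(-r,r)$ the function $f=Af/A$ is positive, and
$|A(z)||f(z)|^u\le A(x)f(x)^u$ for $z=x+it\in\Sigma_r$. Taking $u$th roots and
letting $u\to\infty$, we get $|f(z)|\le f(x)$ wherever $A(z)\neq0$. The zeros of
$A$ are isolated, so (i) follows.

Assume (i), and let $K=\log f$ near the interval $(-R,R)$. If $K$ is linear, take
$A=1$. Otherwise $K''>0$ on this interval by Lemma \ref{lem:convex}, and so
$\Delta=f^2K''>0$ there. Fix $\rho\in(r,R)$. From now on $u\ge1$ is an integer, or
a real number if $f$ has no zeros. For a constant $L\ge1$ to be chosen, define
$$q_u(y)=\frac1{2\pi}\int_\R\Delta(z)^4e^{Lz^2}f(z)^ue^{-zy}\,dt,\qquad z=x+it.$$
By Cauchy's theorem this does not depend on $x\in[-\rho,\rho]$. The function $q_u$
is real, and by Fourier inversion
$\int e^{zy}q_u(y)\,dy=\Delta(z)^4e^{Lz^2}f(z)^u$ in $\Sigma_\rho$. The last
integral converges absolutely because
\begin{equation}\label{eq:upper}
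|q_u(y)|\le C_Le^{uK(x)-xy},\qquad|x|\le\rho,\ y\in\R.
\end{equation}

\emph{Step 1: $q_u$ is positive on a long interval.} For $y=uK'(x)$ with
$|x|\le\rho$, we have
$$\sqrt u\,e^{xy-uK(x)-Lx^2}q_u(y)=\frac{\sqrt u}{2\pi}\int_\R\Delta(z)^4
e^{2iLxt-Lt^2}\Big(\frac{f(z)}{f(x)}\Big)^ue^{-ituK'(x)}\,dt.$$
Choose $\delta>0$ such that $K$ is holomorphic near the rectangle $|x|\le\rho$,
$|t|\le\delta$ and satisfies $\re K(z)\le K(x)-\delta t^2$ on it. Put
$$c_0=\frac13\min_{|x|\le\rho}\frac{\Delta(x)^4}{\sqrt{2\pi K''(x)}}>0.$$
By Lemma \ref{lem:key}, the range $|t|>\delta$ contributes at most
$Ce^{-(L-1)\delta^2}$ in modulus, where $C$ does not depend on $L$, $u$ or $x$.
Fix $L$ so large that this is at most $c_0$.

In the range $|t|\le\delta$ substitute $t=s/\sqrt u$. The integrand is dominated
by $Ce^{-\delta s^2}$. As $u\to\infty$ it tends to
$\Delta(x)^4e^{-K''(x)s^2/2}$, uniformly for $|x|\le\rho$ and bounded $s$. So the
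contribution of this range tends to $\Delta(x)^4/\sqrt{2\pi K''(x)}\ge3c_0$,
uniformly in $x$. Hence, for all large $u$,
\begin{equation}\label{eq:lower}
q_u(y)\ge c_0u^{-1/2}e^{uK(x)-xy}\qquad\text{if }y=uK'(x),\ |x|\le\rho.
\end{equation}
In particular, $q_u>0$ on $[uK'(-\rho),uK'(\rho)]$.

\emph{Step 2: convolution with $e^{-r|y|}$ makes $q_u$ nonnegative everywhere.}
Using \eqref{eq:upper} with $x=\rho$, we obtain
\begin{equation}\label{eq:tail}
\int_{uK'(\rho)}^\infty|q_u(v)|e^{rv}\,dv\le Ce^{uK(r)-\gamma u},
\end{equation}
where $\gamma=K(r)-K(\rho)+(\rho-r)K'(\rho)$ is positive by strict convexity. Let
$J=[uK'(r),uK'(r)+1]$. For large $u$, each $b\in J$ has the form $uK'(x)$ with
$r\le x\le\rho$. By convexity,
$$uK(x)-xb+rb\ge uK(r)+(x-r)(uK'(r)-b)\ge uK(r)-(\rho-r).$$
Thus \eqref{eq:lower} gives $q_u(b)e^{rb}\ge cu^{-1/2}e^{uK(r)}$. For large $u$
this exceeds the right side of \eqref{eq:tail}. Since
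$e^{-r|y-v|}\le e^{-r|y-b|}e^{r(v-b)}$ for $v\ge b$, we conclude that
$$\int_{uK'(\rho)}^\infty|q_u(v)|e^{-r|y-v|}\,dv\le q_u(b)e^{-r|y-b|},
\qquad y\in\R,\ b\in J.$$
Integrating over $b$, we may replace the right side by
$\int_Jq_u(b)e^{-r|y-b|}\,db$. Symmetrically, the integral of
$|q_u(v)|e^{-r|y-v|}$ over $v<uK'(-\rho)$ is at most the integral of
$q_u(b)e^{-r|y-b|}$ over $[uK'(-r)-1,uK'(-r)]$. This interval is disjoint from
$J$. Together with Step 1, this gives an integer $u_0$ such that
$$\int_\R q_u(v)e^{-r|y-v|}\,dv\ge0\qquad\text{for all }y\in\R,\ u\ge u_0.$$
The two-sided Laplace transform of this function of $y$ is
$2r(r^2-z^2)^{-1}\Delta(z)^4e^{Lz^2}f(z)^u$ in $\Sigma_r$. So we may take
\[
A(z)=\frac{r^2}{r^2-z^2}\Big(\frac{\Delta(z)}{\Delta(0)}\Big)^4e^{Lz^2}f(z)^{u_0}.
\qedhere
\]
\end{proof}

We can now classify the pairs that have an exponential moment.

\begin{theo}\label{th:exp}
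Let $0<R\le\infty$, and let $\mathcal K_R$ be the class of functions $K$
holomorphic in $\Sigma_R$, real on $(-R,R)$, such that $K(0)=0$ and
$$\re K(x+it)\le K(x)<\tfrac12,\qquad|x|<R,\ t\in\R.$$
\begin{enumerate}
\item[(i)] If an invariant pair satisfies $Ee^{r|Y|}<\infty$ for all $r<R$, then
there is $K\in\mathcal K_R$ such that $\eta(t)=K(it)$ on $\Omega$.
\item[(ii)] For every $K\in\mathcal K_R$ and $r\in(0,R)$ there is an invariant
pair with $Ee^{r|Y|}+Ee^{r|Z|}<\infty$ such that $\R\setminus\Omega$ is discrete
and $\eta(t)=K(it)$ on $\Omega$.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Almost surely, the conditional law of $Y$ given $X$ has an m.g.f.\ on
$\Sigma_R$. By \eqref{eq:cond} and the identity theorem, this m.g.f.\ depends only
on $u=|X|^2$. So for $u$ in a set $U\subset[0,\infty)$ of full measure we have
m.g.f.'s $M_u$ with
\begin{equation}\label{eq:Mu}
M_u(it)=\alpha_1(t)e^{u\eta(t)},\qquad t\in\Omega.
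\end{equation}
Fix distinct $v,w\in U$ and put $Q=(M_w'/M_w-M_v'/M_v)/(w-v)$. This function is
meromorphic in $\Sigma_R$, with at most simple poles. By \eqref{eq:Mu}, for each
$u\in U$ the identity
$$M_u'/M_u=M_v'/M_v+(u-v)Q$$
holds near $0$, and hence throughout $\Sigma_R$. The residues of logarithmic
derivatives are integers, and $U$ is uncountable. So all residues of $Q$ vanish,
and $Q$ is holomorphic. Its primitive $K$ with $K(0)=0$ is real on $(-R,R)$, and
\begin{equation}\label{eq:MK}
M_u=M_ve^{(u-v)K},\qquad u\in U.
\end{equation}
Comparison with \eqref{eq:Mu} gives $\eta(t)=K(it)$ on $\Omega$. Let $u\to\infty$
in $|M_u(x+it)|\le M_u(x)$. This gives $\re K(x+it)\le K(x)$ off the zeros of
$M_v$, and therefore everywhere. Finally,
$Ee^{xY}=M_v(x)e^{-vK(x)}Ee^{K(x)|X|^2}$ is finite, so $K(x)<1/2$.

(ii) Choose $r'\in(r,R)$, and apply Proposition \ref{prop:ridge} to $f=e^K$ and
$r'$. Then $\alpha(t)=A(it)$ has a discrete set of zeros, and it regularizes the
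restriction of $K(it)$ to $\{\alpha\neq0\}$. For the pair constructed in
Proposition \ref{prop:exponent}(ii) we have
$Ee^{xY}=A(x)(1-2K(x))^{-m/2}<\infty$ when $|x|<r'$. The same argument applies to
$Z$.
\end{proof}

For example, let $K(z)=z^2-z^4$. Then $K(x)\le1/4$ and
$K(x)-\re K(x+it)=t^2(1-6x^2+t^2)$. So the exponent $-t^2-t^4$ occurs with
$Ee^{r|Y|}<\infty$ for each $r<1/\sqrt6$, and for no $r>1/\sqrt6$. It does not
come from a L\'evy process, since L\'evy exponents grow at most quadratically.

Under the moment assumption of \cite{Ejs}, only an infinitesimal form of the ridge
inequality remains.

\begin{theo}\label{th:all}
Let $\eta:\Omega\to\C$ be an exponent, and let $T=\{t\in\Omega:\re\eta(t)=0\}$.
Then $\eta$ belongs to an invariant pair with all moments if and only if $\eta$ is
smooth, $\eta'=\eta'(0)$ on $T$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\eta''(0)<0$, and every $t\in T$ satisfies $\eta''(t)\neq0$ and
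$\re\big(\eta''(0)/\eta''(t)\big)\ge1$;
\item[(b)] $T$ is open.
\end{enumerate}
In case {\rm(b)}, $\eta(t)=\eta'(0)t$ on the component of $\Omega$ containing $0$.
\end{theo}
\begin{proof}
The last assertion holds because $T$ is also closed in $\Omega$. By Proposition
\ref{prop:exponent}, we must decide when a smooth $\eta$ is regularized by some
$\alpha$ that is smooth on $\Omega$. The number $\eta'(0)$ is purely imaginary, so
subtracting $\eta'(0)t$ from $\eta$ only translates the laws involved. We may thus
assume that $\eta'(0)=0$. Put $\sigma^2=-\eta''(0)\ge0$.

\emph{Necessity.} Let $V_u$ have the characteristic function $\alpha e^{u\eta}$.
Then $EV_u^2=EV_0^2+\sigma^2u$. For $t\in T$ we get, as $u\to\infty$,
$$|\alpha'(t)+u\eta'(t)\alpha(t)|=|\varphi_{V_u}'(t)|\le E|V_u|=O(\sqrt u),$$
so $\eta'(t)=0$. If $\sigma=0$, the functions $|\varphi_{V_u}|$ are uniformly
Lipschitz. Their limit $|\alpha|1_T$ is then continuous, which proves (b).

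Let $\sigma>0$, $t\in T$ and $\tau=-\eta''(t)$. Since $\re\eta$ has a maximum at
$t$, we have $\re\tau\ge0$. For every $s\in\R$,
$$e^{-u\eta(t)}\varphi_{V_u}(t+s/\sqrt u)\to\alpha(t)e^{-\tau s^2/2},\qquad
\varphi_{V_u}(s/\sqrt u)\to e^{-\sigma^2s^2/2}.$$
Take $0\le h\in C_c^\infty(\R)$ and write $h(y)=\int\hat h(s)e^{isy}\,ds$. Let
$u\to\infty$ in the inequality
$|Ee^{itV_u}h(V_u/\sqrt u)|\le Eh(V_u/\sqrt u)$. Dominated convergence gives
$$|\alpha(t)|\,\Big|\int\hat h(s)e^{-\tau s^2/2}\,ds\Big|
\le\int h(y)g_{\sigma^2}(y)\,dy.$$
If $\tau=0$, the integral on the left is $h(0)$, and concentrating $h$ at $0$
leads to a contradiction. So $\tau\neq0$, and this integral is $\int hg_\tau$.
Concentrating $h$ at an arbitrary point, we get
$|\alpha(t)||g_\tau|\le g_{\sigma^2}$ on $\R$. Hence
$\re(1/\tau)\ge1/\sigma^2$, which is (a).

\emph{Sufficiency of} (a). For a cutoff function $\chi$ write
$q_u^\chi(y)=\frac1{2\pi}\int_\Omega\chi(t)e^{u\eta(t)-ity}\,dt$. We claim that
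every $t_0\in\Omega$ admits an even $\chi\in C_c^\infty(\Omega)$, with $\chi\ge0$
and $\chi(t_0)>0$, such that for every $N$
\begin{equation}\label{eq:piece}
|q_u^\chi(y)|\le Cg_{\sigma^2u}(y)+C_N(\sqrt u+|y|)^{-N},\qquad u\ge1,\ y\in\R,
\end{equation}
where $C$ does not depend on $N$. Start with a narrow bump at $t_0$. If
$t_0\notin T$, use Lemma \ref{lem:edge}(i). If $t_0\in T$, use Lemma
\ref{lem:edge}(ii) with $\zeta(t)=\eta(t_0+t)-\eta(t_0)$; condition (a) gives
$\re\tau>0$ and $|g_{\tau u}|\le Cg_{\sigma^2u}$. Passing from $\chi(t)$ to
$\chi(t)+\chi(-t)$ replaces $q_u^\chi$ by $2\re q_u^\chi$, and the claim follows.

Choose such functions $\chi_1,\chi_2,\dots$ so that the sets $\{\chi_j>0\}$ cover
$\Omega$. Denote their constants in \eqref{eq:piece} by $C^{(j)}$ and $C_N^{(j)}$,
and choose $\varepsilon_j>0$ with
$$\varepsilon_j\Big(C^{(j)}+\max_{N\le j}C_N^{(j)}+\|\chi_j\|_{C^j}
+\|\chi_j\|_{L^1}\Big)\le2^{-j-2}.$$
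Let $\chi_0\ge0$ be a narrow even bump with $\chi_0(0)=1$, and put
$\chi=\chi_0+\sum_{j\ge1}\varepsilon_j\chi_j$. This function is smooth, even and
integrable, and $\{\chi\neq0\}=\Omega$. Apply Lemma \ref{lem:edge}(ii) to $\chi_0$
and \eqref{eq:piece} to the other terms. For suitable constants $C_N$, the real
functions $q_u=q_u^\chi$, $u\ge1$, then satisfy
\begin{equation}\label{eq:global}
|q_u(y)-g_{\sigma^2u}(y)|\le\tfrac34g_{\sigma^2u}(y)+w(\sqrt u+|y|),\qquad
w(s)=\inf_{N\ge1}C_Ns^{-N}.
\end{equation}
The function $w$ is nonincreasing and decays faster than any power. In particular,
the $q_u$ are bounded in $L^1$, and $q_u$ has the Fourier transform
$\chi e^{u\eta}$.

We remove the error $w$ by adding a random delay to the time $u$. There is $c_1>0$
such that
$$\tfrac14g_{\sigma^2(u+4^k)}(y)\ge c_12^{-k}\qquad
\text{whenever }u\ge0\text{ and }\sqrt u+|y|\le2^k.$$
Put $p_k=c_1^{-1}2^kw(2^{k-1})$, and choose $k_0\ge1$ with
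$\sum_{k\ge k_0}p_k<1/2$. Then increase $p_{k_0}$ so that this sum becomes $1$.
Given $u\ge0$ and $y\in\R$, let $k$ be the least integer such that $k\ge k_0$ and
$\sqrt u+|y|\le2^k$. For every $l\ge k_0$ we have
$$\sqrt{u+4^l}+|y|\ge\max(2^{k_0},\sqrt u+|y|)\ge2^{k-1}.$$
So \eqref{eq:global} gives
$$\sum_{l\ge k_0}p_lq_{u+4^l}(y)\ge p_kc_12^{-k}-w(2^{k-1})\ge0.$$
The left side is an integrable function of $y$. Its Fourier transform is
$\chi(0)\alpha e^{u\eta}$, where
$$\alpha=\frac{\chi}{\chi(0)}\sum_{l\ge k_0}p_le^{4^l\eta}.$$
As $\alpha(0)=1$, each $\alpha e^{u\eta}$ is a characteristic function. The
function $\alpha$ is smooth on $\Omega$, because $\sum p_l4^{lN}<\infty$ for all
$N$. It has no zeros in $\Omega$, because $p_{k_0}>1/2$ and $\re\eta\le0$ make the
first term of the series larger in modulus than the sum of the others. Thus
$\alpha$ regularizes $\eta$.

\emph{Sufficiency of} (b). Now each point of $\Omega$ has a neighbourhood on which
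either $\eta$ is a purely imaginary constant or $\re\eta\le-c$. For a bump $\chi$
supported there, $|q_u^\chi(y)|\le C_N(1+|y|)^{-N}$ uniformly in $u\ge0$. Summing
bumps as before, we obtain a smooth, even, integrable $\chi\ge0$ with
$\{\chi\neq0\}=\Omega$ such that
$$|q_u^\chi(y)|\le w(1+|y|),\qquad u\ge0,$$
where $w$ is nonincreasing and decays faster than any power.

Choose $\delta\in(0,1]$ such that $\eta=0$ on $[-\delta,\delta]\subset\Omega$. Let
$\beta\ge0$ be a smooth characteristic function supported in this interval, for
instance a normalized convolution square of an even bump. Its density
$b(y)=\frac1{2\pi}\int\beta(t)\cos(ty)\,dt$ is at least some $c_2>0$ on $[-1,1]$.
Put
$$p_k=c_2^{-1}2^kw(2^{k-1}),\qquad\psi(t)=\chi(t)+\sum_{k\ge1}p_k\beta(2^kt).$$
Then $\psi$ is smooth, $\{\psi\neq0\}=\Omega$, and $\psi e^{u\eta}$ is the Fourier
transform of
$$q_u^\chi(y)+\sum_{k\ge1}p_k2^{-k}b(2^{-k}y).$$
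This function is nonnegative, since the term with $2^{k-1}\le1+|y|<2^k$ is at
least $w(1+|y|)$. Hence $\psi/\psi(0)$ regularizes $\eta$.
\end{proof}

For example, $\eta(t)=-t^2+it^5$ on $\Omega=\R$ satisfies (a) with $T=\{0\}$, so it
belongs to a pair with all moments. Here $K(z)=z^2+z^5$, and
$\re K(x+it)\to+\infty$ as $t\to\infty$ for each $x>0$. By Theorem \ref{th:exp},
in no such pair does $Y$ have an exponential moment.

We now translate Theorem \ref{th:all} into the language of cumulants used in
\cite{Ejs}. Consider an invariant pair with all moments. By \eqref{eq:joint}, the
only cumulants involving both $X$ and $Y$ that can be nonzero are
$$\kappa_k=r_{k+2}(X_i,X_i,\underbrace{Y,\dots,Y}_{k\text{ times}}),\qquad k\ge1,$$
and $1+\sum_{k\ge1}\kappa_k(it)^k/k!$ is the Taylor series of $\kappa(t)$. These
numbers do not depend on $i\le m$, and they are the same for $(X',Z)$.

\begin{cor}\label{cor:cum}
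A real sequence $(\kappa_k)_{k\ge1}$ comes from an invariant pair with all moments
if and only if
$$\text{either}\quad\kappa_2>2\kappa_1^2,\qquad\text{or}\quad
\kappa_k=k!\,\kappa_1^k\ \text{ for all }k\ge1.$$
If $\kappa_2=2\kappa_1^2$ and $\varphi_{Y+Z}$ has no zeros, then
$Y-\frac12\kappa_1|X|^2$ is independent of $X$, and $Z-\frac12\kappa_1|X'|^2$ is
independent of $X'$.
\end{cor}
\begin{proof}
From $\eta=(1-1/\kappa)/2$ we get $\eta'(0)=i\kappa_1/2$ and
$\eta''(0)=-(\kappa_2-2\kappa_1^2)/2$. In case (a) of Theorem \ref{th:all}, this
gives the strict inequality. In case (b) we have $\eta(t)=i\kappa_1t/2$ near $0$,
so $\kappa(t)=1/(1-i\kappa_1t)$ and $\kappa_k=k!\,\kappa_1^k$. If in addition
$\Omega=\R$, then $\eta(t)=i\kappa_1t/2$ for all $t$. The independence now follows
from \eqref{eq:cond} and its analogue for $Z$.

Conversely, the second alternative is realized by $Y=\frac12\kappa_1|X|^2$ and
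$Z=\frac12\kappa_1|X'|^2$. Suppose that $\kappa_2>2\kappa_1^2$. By Borel's lemma
there is a smooth function $\kappa$ with the prescribed Taylor series. We make it
Hermitian by averaging $\kappa(t)$ and $\overline{\kappa(-t)}$. On a small
interval about $0$, the function $\eta=(1-1/\kappa)/2$ is then an exponent with
$T=\{0\}$ that satisfies (a).
\end{proof}

Finally, the tails of $Y$ limit how strongly it can depend on $X$, and the
chi-square statistic is the extreme case.

\begin{cor}\label{cor:tail}
Suppose that an invariant pair satisfies $Ee^{r|Y|}<\infty$ for all $r<R$. If
$R=\infty$, then $Y$ is independent of $X$. If $0<R<\infty$, then
$$|\cov(X_1^2,Y)|\le1/R,$$
with equality if and only if $Y=\pm|X|^2/(2R)+V$ for some $V$ independent of $X$.
\end{cor}
\begin{proof}
The function $K$ of Theorem \ref{th:exp} is convex on $(-R,R)$ by Lemma
\ref{lem:convex}, and it is smaller than $1/2$ there. Put
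$\lambda=K'(0)=\frac12\cov(X_1^2,Y)$. If $R=\infty$, these properties force $K=0$.
If $R<\infty$, then $\lambda x\le K(x)<1/2$ gives $|\lambda|\le1/(2R)$.

Suppose that $\lambda=1/(2R)$; the opposite sign is symmetric. On $[0,R)$ the
function $K(x)-\lambda x$ is nonnegative, nondecreasing and smaller than
$1/2-\lambda x$. Letting $x\to R$, we see that it vanishes identically.

So $K(z)=\lambda z$ both when $R=\infty$ and in the case of equality. By
\eqref{eq:MK}, the conditional m.g.f.\ of $Y-\lambda|X|^2$ given $X$ then does not
depend on $X$. The converse in the case of equality follows from
$\cov(X_1^2,|X|^2)=2$.
\end{proof}

In particular, a bounded or normal $Y$ is always independent of $X$. In
\cite[Proposition 3.4]{Ejs} such independence is deduced from the invariance of a
second statistic, in which the roles of $X$ and $Y$ are exchanged. Corollary
\ref{cor:tail} shows that this second assumption is needed only to make the tails
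of $Y$ light.

\begin{center} Open Problems and Remarks
\end{center}

\noindent\textbf{Problem 1.} Proposition \ref{prop:exponent} needs no moments, but
both classification theorems do. Which exponents occur when $Y$ and $Z$ are
arbitrary? Every L\'evy exponent does, including $-|t|^p$ for $0<p<2$. So does
every sum of a L\'evy exponent and an exponent from Theorem \ref{th:all}. We do
not know a necessary and sufficient condition on $\eta$.

\medskip
\noindent\textbf{Problem 2.} The factor $A$ constructed in Proposition
\ref{prop:ridge} has poles at $\pm r$. Can one always find a single factor that
works on the whole strip $\Sigma_R$? For $R=\infty$ this asks whether every entire
ridge function $f$ admits an entire m.g.f.\ $A$ such that $Af,Af^2,\dots$ are all
m.g.f.'s.

\end{document}
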